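# Matching the best proximal regularizers in hindsight: an approximation scheme and its limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive gradient methods are said to do nearly as well as the best proximal regularizers chosen in hindsight. The theorems behind this statement compare regret *bounds*. The loss that the tuned method would really incur can be far below its bound, and it is a nonconvex function of the regularizers.

We determine the computational cost of the literal statement for online least squares in $n$ dimensions. Our algorithm incurs at most twice the loss of every bounded, stable gradient run generated by any sequence of full-matrix proximal regularizers, plus $\epsilon$ per round. Its start-up cost and its time per round are $(n/\epsilon)^{O(1/\sqrt\epsilon)}$, with no dependence on curvature or conditioning. If sparse parities with noise are hard, the exponent $1/\sqrt\epsilon$ is optimal, although unlimited computation reduces the start-up cost to $\mathrm{poly}(n/\epsilon)$. We also give an approximation scheme for logistic regression, and prove unconditionally that none exists for black-box smooth convex losses.

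## 1. Introduction

Suppose that we fit a linear model to a stream of examples by taking the steps

$$u_{t+1}=u_t-P_t\nabla f_t(u_t),\qquad f_t(w)=\tfrac12\|X_tw-y_t\|^2. \tag{1}$$

When the losses have little curvature, performance depends heavily on the matrices $P_t$. Proximal regularization chooses them by adding a term $\frac12(w-u_t)^{\mathsf T}Q_t(w-u_t)$, with $Q_t\succeq0$, to the $t$th loss. For $\lambda$-strongly convex losses, $\lambda\ge0$, this gives $P_t=(\lambda tI+Q_1+\dots+Q_t)^{-1}$.

Building on Bartlett et al. (2008), Do et al. (2009) choose scalar weights $Q_t=\tau_tI$ online and come within a factor of two of the best offline choice. McMahan and Streeter (2010) and Duchi et al. (2011) prove similar results for matrices. In each case, the offline choice is judged by an upper bound on its regret. A user who tunes the regularizers judges them by rerunning (1) and adding up the losses. We ask whether an efficient online algorithm can come within a factor of two of *that* number.

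The difficulty is that changing $P_t$ changes all later gradients. Even for a constant matrix $P$, the iterate $u_t$ is a polynomial of degree $t-1$ in the entries of $P$. Without curvature, the influence of early rounds need not decay.

We show that the predictions of (1) can nevertheless be imitated by polynomials of degree $O(1/\sqrt\epsilon)$, however long the run and however ill-conditioned the matrices. This yields a polynomial-time algorithm for each fixed $\epsilon$ (Theorem 1). Conversely, we show that in $O(k^2)$ rounds the recursion (1) can compute the parity of $k$ of its own learning rates. This yields a lower bound with the same exponent (Theorem 3). Theorems 2 and 4 show that approximation schemes exist for smooth linear prediction losses, but not for smooth convex losses in general. All proofs are in the appendix.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $S$ for the unit ball of $\mathbb R^n$, and $\Pi_C$ for projection onto $C$. We assume $n\ge2$. For a sequence of vectors, $\|a\|^2:=\sum_t\|a_t\|^2$, and $Xa$ denotes the sequence $(X_ta_t)_t$.

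In round $t=1,\dots,T$, the learner plays $w_t\in\mathbb R^n$ and then receives $f_t$. Its total loss is $L(w):=\sum_tf_t(w_t)$. We call a loss *smooth* if it is convex and its gradient is 1-Lipschitz, with norm at most 2 on $S$. There are two special cases.

- A *least squares loss* has the form in (1), with $\|X_t\|\le1$ and $\|y_t\|\le1$. The matrix $X_t$ may have several rows, which allows mini-batches and ridge terms.
- A *linear prediction loss* is $\ell_t(x_t^{\mathsf T}w)$, where $\|x_t\|\le1$, $\ell_t$ is convex, $|\ell_t'|\le1$, and $\ell_t'$ is 1-Lipschitz. Here the learner sees $x_t$ before predicting.

A *run* is a sequence $u_1,\dots,u_T\in S$ with $u_{t+1}=u_t-P_t\nabla f_t(u_t)$ for some symmetric matrices $0\preceq P_t\preceq I$. The bound $P_t\preceq I$ is the usual stability condition. A run must stay in $S$ without being projected. Its matrices may depend on the entire stream, including the future.

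The *variation* of a run is $V:=\sum_t\|P_{t+1}-P_t\|$. Proximal regularization gives $P_{t+1}\preceq P_t$, so that $V\le\operatorname{tr}P_1\le n$. This covers the step sizes of Do et al. (2009), diagonal and full-matrix AdaGrad, and recursive least squares.

We use two standard results.

**Fact 1** (Zinkevich, 2003). *Let a closed convex set contain $0$ and lie within distance $D$ of it. For convex losses with gradients bounded by $G$, projected gradient descent from $0$ with step $D/(G\sqrt W)$ has regret at most $DG\sqrt W$ over at most $W$ rounds.*

**Fact 2** (Cesa-Bianchi & Lugosi, 2006). *Suppose the losses are convex, and in each round the losses of $N$ experts lie in an interval of length $B$. The exponentially weighted average has regret at most $B\sqrt{W\ln N/2}$ over $W$ rounds.*

## 3. Online proximal tuning

If computation is free, exhaustive search solves the problem.

**Proposition 1.** *For smooth losses and $\epsilon\in(0,1)$, some learner satisfies, for every run,*
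$$L(w)\le L(u)+\epsilon T+(1+V)\,\mathrm{poly}(n/\epsilon).$$

This learner simulates exponentially many runs. The efficient alternative is to treat $u$ as an arbitrary moving target. For least squares its path length is at most $\sqrt{2TL(u)}$, so the dynamic regret bound of Zhao et al. (2020) gives $L(w)=O(1+L(u)+\sqrt{TL(u)})$. With an allowance of $\epsilon T$, this is a competitive ratio of order $1/\epsilon$. We will bring the ratio down to any constant above 1.

### 3.1. A low-degree surrogate

Fix a window of $W$ rounds, numbered from 1, with least squares losses. Fix also a matrix $0\preceq\hat P\preceq I$, a starting point $u_1$, and a parameter $\theta\ge1$. We define a map $\Psi$ on sequences $a=(a_1,\dots,a_W)$ in two stages.

**Stage 1: Proximal steps.** For each $t$ separately, set

$$z_t=\arg\min_z\Big[f_t(z)+\frac{\|z-a_t\|^2}{2\theta}\Big],\qquad c_t=z_t-(\theta+1)\nabla f_t(z_t). \tag{2}$$

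**Stage 2: Moving average.** With $h_1=u_1$ and $\kappa=\frac{2\theta+1}{\theta+1}$, set

$$h_{t+1}=h_t-\frac{\hat P(h_t-c_t)}{\theta+1},\qquad \Psi(a)_t=c_t+\kappa(h_t-c_t). \tag{3}$$

The first stage does not involve $\hat P$, and the second does not involve the data. If $u$ is a run with constant matrix $\hat P$, then $(u_t+\theta\nabla f_t(u_t))_t$ is a fixed point of $\Psi$. The construction is a form of Peaceman–Rachford splitting (Lions & Mercier, 1979), applied to the whole trajectory at once.

**Lemma 1.** *The map $\Psi$ is affine. If inputs $a,a'$ have proximal points $z,z'$, then*
$$\|\Psi(a)-\Psi(a')\|^2\le\|a-a'\|^2-(2\theta+1)\|X(z-z')\|^2.$$

Start from $a^0=0$ and put $a^{j+1}=\Psi(a^j)$. Let $h^j$ be the moving average computed from $a^j$. The *surrogate of depth $d$* is

$$\bar h:=\frac1d\sum_{j=0}^{d-1}h^j.$$

Note that $\bar h_t$ depends on the losses only through $f_1,\dots,f_{t-1}$. The surrogate need not be close to the run, but its predictions are.

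**Lemma 2.** *Let $1\le\theta\le d$ and $W\ge2d$. Suppose that a run satisfies $P_t=\hat P(I+\Gamma)+R_t$ throughout the window, with $\|\Gamma\|\le1/d$ and $\|R_t\|\le2/W^2$. Then*
$$\|X(\bar h-u)\|\le4\sqrt{\frac W{\theta d}}+28\sqrt{\frac\theta d}\,\|Xu-y\|.$$

Taking $\theta$ to be a small multiple of $d$ makes the second term a small fraction of the run's own error. The first term then costs $O(1/d^2)$ in loss per round.

### 3.2. Choosing the surrogate online

Given $0<\epsilon\le\delta\le1$, set

$$d=\Big\lceil\frac{2\cdot10^4}{\sqrt{\epsilon\delta^3}}\Big\rceil,\qquad\theta=d\Big(\frac\delta{140}\Big)^2,\qquad Z=(nd)^{5d},\qquad W=Z^{12}. \tag{4}$$

We restrict the eigenvalues of $\hat P$ to the grid

$$\mathcal P=\{0\}\cup\{(1+1/d)^{-i}:0\le i\le\lceil4d\ln W\rceil\}.$$

Write $\hat P=\sum_{p\in\mathcal P}pE_p$, where the $E_p$ are spectral projectors. The moving average (3) has high degree in $\hat P$, but it is *linear* in these projectors. Each application of $\Psi$ therefore raises the degree by only one.

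**Lemma 3.** *Let $\omega(\hat P,u_1)$ list the monomials of degree at most $d$ in the entries of the $E_p$ and the $E_pu_1$. It has at most $Z$ entries, all in $[-1,1]$. There are matrices $\Phi_t$, determined by $f_1,\dots,f_{t-1}$ alone, such that*
$$\bar h_t=\Phi_t\,\omega(\hat P,u_1)$$
*for all such $\hat P$ and all $u_1\in S$. They satisfy $\|\Phi_t\|\le Z^{3/2}$ and can be computed with $Z^{O(1)}$ arithmetic operations per round.*

The loss $f_t(\Phi_t\omega)$ is convex in $\omega$. We drop the requirement that $\omega$ be a list of monomials and learn it by gradient descent.

**Algorithm 1** Lifted proximal descent

```
input  Tolerances ε ≤ δ ≤ 1
Set d, θ, Z, W by (4).
for each window of W rounds do
    ω ← 0
    for t ← 1, ..., W do
        Form Φ_t from the earlier losses of this window.
        Play w_t ← Φ_t ω and observe f_t.
        ω ← ω − Φ_tᵀ ∇f_t(w_t) / (2Z⁹)
        Clip every entry of ω to [−1, 1].
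    end for
end for
```

**Theorem 1.** *For every sequence of least squares losses and every run, Algorithm 1 satisfies*
$$L(w)\le(1+\delta)L(u)+\epsilon T+(1+V)(nd)^{O(d)},\qquad d=O\big(1/\sqrt{\epsilon\delta^3}\big).$$
*Given $X_t^{\mathsf T}X_t$ and $X_t^{\mathsf T}y_t$, it uses $(nd)^{O(d)}$ arithmetic operations per round.*

Setting $\delta=1$ gives the factor of two that we asked for.

**Corollary 1.** *Simultaneously for all runs generated by proximal regularizers $Q_1,\dots,Q_T\succeq0$,*
$$L(w)\le2L(u)+\epsilon T+(n/\epsilon)^{O(1/\sqrt\epsilon)}.$$

Since $L(u)\le2T$, setting $\delta=\epsilon$ removes the factor altogether, at the price of the exponent $O(1/\epsilon^2)$.

### 3.3. Application: Logistic regression

For other losses, the proximal step (2) is nonlinear. The lifting idea still applies to linear prediction, which includes logistic regression and SVMs with a smoothed hinge.

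**Theorem 2.** *For each $\epsilon>0$ there are a number $D(\epsilon)$ and a learner for linear prediction losses such that, for every run,*
$$L(w)\le L(u)+\epsilon T+(1+V)\,n^{D(\epsilon)}.$$
*The learner uses $n^{D(\epsilon)}$ operations per round, counting evaluations of the $\ell_t$ and $\ell_t'$.*

Here we split the spectrum of the preconditioner. The slow part of the run can be tracked with a few bits of advice. The fast part can be restarted in short blocks, within which it depends on the preconditioner only through a bounded number of inner products.

## 4. Lower bounds

### 4.1. Least squares

The following three-dimensional stream reads one learning rate and records it as a sign.

**Lemma 4.** *Let $P=\operatorname{diag}(1,1,s)$ with $s\in\{0,1\}$. Apply (1), starting from the basis vector $e_2$, to the $M$ examples*
$$x_j=\Big(\tfrac{\sqrt3}2\cos\tfrac{2\pi j}M,\ \tfrac{\sqrt3}2\sin\tfrac{2\pi j}M,\ \tfrac12\Big),\qquad y_j=0,\qquad j=0,\dots,M-1.$$
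*The final iterate is within $100/M$ of $(-1)^se_2$.*

The mechanism is that of Foucault's pendulum. The iterate stays nearly orthogonal to a slowly turning feature vector, and comes back rotated by an angle that depends on $s$. Chaining $k$ such loops, with $M=O(k)$, computes a parity of $k$ learning rates at small loss.

We use this to reduce from parity with noise. A *sample* is a pair $(A,b)$, with $A$ a random subset of $\{1,\dots,N\}$ and $b=\pm1$. In the *null* case, $b$ is uniform. In the *planted* case, $b$ equals $\prod_{i\in A}(-1)^{s_i}$, flipped with probability $\nu$, where the uniformly random secret $s\in\{0,1\}^N$ is shared by all samples. We say that $m$ samples are *hard* if no randomized polynomial-time algorithm distinguishes the two cases with advantage $1/2$ for all large $N$.

**Assumption A (sparse parities).** *For each $\nu\in(0,\frac12)$ there is $c_\nu>0$ such that, for every sufficiently large constant $k$, $\lceil N^{c_\nu k}\rceil$ samples with uniform $k$-element sets $A$ are hard.*

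**Assumption B (dense parities).** *For each $\nu\in(0,\frac12)$, any polynomial number of samples with uniform sets $A$ is hard.*

Assumptions of the first kind go back to Feige (2002) and Alekhnovich (2003), and Daniely (2016) used a refutation version in learning theory. Sum-of-squares lower bounds support them up to about $N^{k/2}$ samples (Kothari et al., 2017). Assumption B is the standard hardness of learning parity with noise (Blum et al., 1993).

**Theorem 3.** *Fix $\rho\ge1$. Consider randomized learners that run in time $\mathrm{poly}(n,T)$ on least squares streams with one example per round, and that may see $x_t$ before predicting. Compare them only with runs from $0$ that use a constant diagonal matrix.*

*(a) Under Assumption A, there is $c>0$ such that, for each sufficiently small $\epsilon$, no such learner guarantees for all large $n$ that*
$$\mathbb EL(w)\le\rho L(u)+\epsilon T+n^{c/\sqrt\epsilon}.$$

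*(b) Under Assumption B, no such learner guarantees $\mathbb EL(w)\le\rho L(u)+\mathrm{poly}(n)\,T^{1-\alpha}$ for a constant $\alpha>0$.*

In part (a), the polynomial bounding the running time may depend on $\epsilon$. The exponent in Corollary 1 is therefore optimal up to a constant factor. By Proposition 1, the obstacle is purely computational.

### 4.2. General smooth losses

Now suppose that the learner accesses past losses only through value and gradient queries, at any points of $\mathbb R^n$. In this model no approximation scheme exists, and no hardness assumption is needed.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\rho\ge1$, $n=2N+1$ and $T\ge\rho/c$. For every randomized learner making at most $\frac14e^{N/512}$ queries, there are nonnegative smooth losses and a run from $0$ such that*
$$\mathbb EL(w)\ge\rho L(u)+cT/\rho.$$
*The run uses a constant diagonal matrix with entries in $\{\frac12,1\}$.*

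## 5. Discussion

Earlier work on choosing proximal terms optimizes a regret bound. For scalar steps, even the exact worst-case optimum is now known (Meunier & Hendrickx, 2027). Koolen et al. (2014) compete with the actual performance of the best scalar learning rate for Hedge. Closest to our aim, Chen and Hazan (2023) use convex relaxations from control theory to compete with classes of optimizers that include preconditioned ones. Their benchmark is driven by pseudo-gradients that involve the learner's own iterates, whereas ours follows its own gradients. To our knowledge, Theorems 1 and 2 are the first polynomial-time approximation schemes for this benchmark.

Several of our tools come from elsewhere. Learning a nonconvex class through a linear lifting appears in Kalai et al. (2008) and, for dynamical systems, in Hazan et al. (2017). The inequalities in Lemma 1 are passivity relations of the kind used for adaptive filters (Hassibi et al., 1996). Averaging fixed-point iterates to limit the number of uses of an unknown operator parallels a construction in quantum query complexity (Belovs & Yolcu, 2023). Theorem 4 hides a random direction in the manner of Nemirovski and Yudin (1983).

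Our algorithms establish a complexity classification, and their constants are far too large for practice. The exponent is tight for least squares at each fixed ratio above 1. At ratio 1 it lies between orders $\epsilon^{-1/2}$ and $\epsilon^{-2}$, and we have not optimized it for logistic regression. Projected runs and the unsmoothed hinge loss remain open. For designers of adaptive methods, Theorem 3(b) shows that some weakening of the benchmark, such as comparing regret bounds, is necessary for an efficient guarantee with polynomial rates.

## Appendix: Proofs

### A.1. Proof of Proposition 1

Use windows of length $W$, to be chosen below, and let $\iota=(\epsilon/28W)^2$. The pairs $(\hat P,v_1)$ with $\iota I\preceq\hat P\preceq I$ and $v_1\in S$ have an $\iota$-net of size at most $(3/\iota)^{2n^2}$. Each net point defines an expert that updates $v_{t+1}=v_t-\hat P\nabla f_t(v_t)$ and predicts $\Pi_S[v_t]$. Combine these experts afresh in each window. By Fact 2, the regret is at most $4n\sqrt{W\ln(3/\iota)}$, which is at most $\epsilon W/2$ for some $W=\mathrm{poly}(n/\epsilon)$.

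Suppose that the $P_t$ stay within $\iota$ of the window's first matrix. Then some expert has $\|v_1-u_1\|\le\iota$ and $\|\hat P-P_t\|\le3\iota$ throughout. By cocoercivity of $\nabla f_t$, its update is nonexpansive in the norm defined by $\hat P^{-1}$. Hence

$$\|v_t-u_t\|\le\iota^{-1/2}(\iota+6\iota W)\le\epsilon/4,$$

and the expert loses at most $\epsilon/2$ more than the run in each round.

At most $1+V/\iota$ windows are incomplete or violate the supposition. Each costs at most $4W$ in excess loss. ∎

### A.2. Proof of Lemma 1

Both stages are affine because the losses are quadratic. For any vectors $z,g$,

$$\|z+\theta g\|^2-\|z-(\theta+1)g\|^2=(2\theta+1)\big(2z^{\mathsf T}g-\|g\|^2\big). \tag{5}$$

Let $\Delta$ denote differences between the two computations.

In Stage 1, $a_t=z_t+\theta g_t$ with $g_t=\nabla f_t(z_t)$. Also $\Delta z_t^{\mathsf T}\Delta g_t=\|X_t\Delta z_t\|^2\ge\|\Delta g_t\|^2$. So (5) gives

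$$\|\Delta c_t\|^2\le\|\Delta a_t\|^2-(2\theta+1)\|X_t\Delta z_t\|^2. \tag{6}$$

In Stage 2, put $q_t=(h_t-c_t)/(\theta+1)$. Then $c=h-(\theta+1)q$, $\Psi(a)=h+\theta q$, and $\Delta h_t=-\hat P\sum_{s<t}\Delta q_s$. Therefore

$$2\sum_t\Delta h_t^{\mathsf T}\Delta q_t=\sum_t\|\hat P^{1/2}\Delta q_t\|^2-\Big\|\hat P^{1/2}\sum_t\Delta q_t\Big\|^2\le\|\Delta q\|^2.$$

By (5), $\|\Psi(a)-\Psi(a')\|\le\|\Delta c\|$. Summing (6) over $t$ completes the proof. ∎

### A.3. Proof of Lemma 2

Let $g_t=\nabla f_t(u_t)$, $a^*=u+\theta g$, and $B=\sqrt W+7\theta\|g\|$.

*The sequence $a^*$ is nearly fixed.* On input $a^*$, Stage 1 gives $z=u$ and $c=u-(\theta+1)g$. Let $h$ be the resulting moving average and put $e=h-u$. Then $e_1=0$, and

$$e_{t+1}=\Big(I-\frac{\hat P}{\theta+1}\Big)e_t+\hat P\Gamma g_t+R_tg_t.$$

In an eigendirection of $\hat P$ with eigenvalue $p$, the input $\Gamma g$ is convolved with the sequence $p(1-\frac p{\theta+1})^j$, $j\ge0$. This sequence is nonnegative with sum at most $\theta+1$, so the contribution to $\|e\|$ is at most $(\theta+1)\|g\|/d$. The input $R_tg_t$ contributes at most $W\cdot2W^{-2}\|g\|\le\|g\|/d$.

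Put $\zeta=\Psi(a^*)-a^*$. Then $\zeta=\kappa e$ with $\kappa\le2$, so

$$\|\zeta\|\le6\theta\|g\|/d\le B/d.$$

*The averaged iterate is nearly fixed.* Since $\Psi$ is nonexpansive, $\|a^j-a^*\|\le\|a^*\|+j\|\zeta\|\le B$ for $j\le d$. Let $\bar a=\frac1d\sum_{j<d}a^j$. Then $\|\bar a-a^*\|\le B$. Because $\Psi$ is affine,

$$r:=\Psi(\bar a)-\bar a=(a^d-a^0)/d,\qquad\|r\|\le2B/d.$$

*Their predictions agree.* Let $\bar z,\bar c$ be the outputs of Stage 1 on $\bar a$. Lemma 1 gives

$$(2\theta+1)\|X(\bar z-u)\|^2\le\|\bar a-a^*\|^2-\|\bar a-a^*+r-\zeta\|^2\le2B\|r-\zeta\|\le\frac{6B^2}d.$$

By affinity, the moving average computed from $\bar a$ is $\bar h$. We have $\Psi(\bar a)=\bar c+\kappa(\bar h-\bar c)$ and $\bar a=\bar c+\kappa(\bar z-\bar c)$, so $\bar h-\bar z=r/\kappa$. Using $\theta\le d$,

$$\|X(\bar h-u)\|\le\frac{2B}d+\frac{\sqrt3B}{\sqrt{\theta d}}\le\frac{4B}{\sqrt{\theta d}}.$$

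The lemma follows from $\|g\|\le\|Xu-y\|$. ∎

### A.4. Proof of Lemma 3

Let $J=|\mathcal P|$. Then $J\le240d^2\ln(nd)+3\le300nd^3$. Since $d\ge2\cdot10^4$, we have $(14n^2dJ)^d\le Z$.

There are $J(n^2+n)$ variables, all in $[-1,1]$. The number of monomials is therefore at most $(2n^2J+1)^d\le Z$.

Writing $p'=p/(\theta+1)$, the solution of (3) is

$$h_t=\sum_{p\in\mathcal P}\Big[(1-p')^{t-1}E_pu_1+E_p\sum_{s<t}p'(1-p')^{t-1-s}c_s\Big]. \tag{7}$$

Run (2), (7) and the formula for $\Psi$ symbolically, treating the variables as indeterminates. By induction, $a^j$ and $c^j$ have degree at most $j$, and $h^j$ has degree at most $j+1$. The coefficients of $a_t^j$ and $c_t^j$ depend only on $f_1,\dots,f_t$. Those of $h_t^j$ depend only on $f_1,\dots,f_{t-1}$. Let $\Phi_t$ be the coefficient matrix of $\bar h_t$. The symbolic computation takes $Z^{O(1)}$ operations.

For a sequence of polynomial vectors, let $|\cdot|$ be the largest $\ell_1$ norm of the coefficients of any coordinate at any time. Put $\mu_j=\max(1,|a^j|)$. By (6), the linear part of $a_t\mapsto c_t$ has norm at most 1. Its constant part is $(2\theta+1)(I+\theta X_t^{\mathsf T}X_t)^{-1}X_t^{\mathsf T}y_t$, which has norm at most $3d$. Hence

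$$|c^j|\le4nd\,\mu_j,\qquad|h^j|\le J(1+n|c^j|)\le5n^2dJ\mu_j,\qquad\mu_{j+1}\le14n^2dJ\mu_j.$$

Thus $|\bar h|\le Z$, and $\|\Phi_t\|\le\sqrt nZ\le Z^{3/2}$. ∎

### A.5. Proof of Theorem 1

The cube containing $\omega$ has radius at most $\sqrt Z$. On it, the gradient of $f_t(\Phi_t\omega)$ has norm at most $Z^{3/2}(Z^2+1)\le2Z^{7/2}$. By Fact 1, the regret in each window against every fixed $\omega$ is at most $2Z^{10}\le\epsilon W/2$.

Call a window *calm* if it is complete and all its matrices are within $W^{-2}$ of the first one. At most $1+VW^2$ windows are not calm. Comparison with $\omega=0$ shows that the learner loses at most $W$ in each of them. They contribute at most $(1+V)W^3$ in total.

In a calm window, form $\hat P$ by rounding the eigenvalues of the first matrix down to $\mathcal P$. Each eigenvalue either changes by a factor of at most $1+1/d$, or is below $W^{-2}$ and becomes zero. Also, (4) gives $1\le\theta\le d$. So Lemma 2 applies, and

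$$\|X\bar h-y\|\le\Big(1+\frac\delta5\Big)\|Xu-y\|+\frac{560\sqrt W}{\delta d}.$$

Square this using $(a+b)^2\le(1+\frac\delta5)a^2+(1+\frac5\delta)b^2$, and note that $(1+\frac\delta5)^3\le1+\delta$. Within the window,

$$L(\bar h)\le(1+\delta)L(u)+\frac{10^6W}{\delta^3d^2}\le(1+\delta)L(u)+\frac{\epsilon W}2.$$

By Lemma 3, $\bar h$ is the sequence of plays of a fixed $\omega$ in the cube. Add the regret and sum over windows. ∎

### A.6. Proof of Theorem 2

It suffices to obtain excess $O(\epsilon)$ per round for small $\epsilon$. The learner predicts a scalar $\hat y_t$, which can be realized by a multiple of $x_t$. Rounds with $x_t=0$ can be skipped.

Put $p=\epsilon^5$ and $m=\lceil\epsilon^{-7}\rceil$. Divide time into windows, and each window into blocks of $m$ rounds. Call a complete window calm if $\|P_t-P\|\le1/m$ throughout, where $P$ is its first matrix. Let $E$ project onto the eigenspaces of $P$ with eigenvalue at least $p$, and let $F=PE$. We first design a predictor for one block of a calm window, as if $F$ were known.

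*Splitting the run.* Let $v_1=Eu_1$, $v_{t+1}=v_t-F\nabla f_t(u_t)$, and $s_t=u_t-v_t$. Then $\|v_t-Eu_t\|\le1$ throughout the block. Consequently

$$\|v_t\|\le2,\qquad\|s_t\|\le2,\qquad\|s_{t+1}-s_t\|\le2p.$$

*Experts.* Write $G_{rt}=x_r^{\mathsf T}Fx_t$. There is one expert for each $\sigma\in\{-1,0,1\}^m$ with at most $20\epsilon^3m$ nonzero entries. It starts with $\hat v=\hat s=0$. In round $t$ it performs the following steps.

1. Set $\hat v\leftarrow\hat v-\dfrac{x_t^{\mathsf T}\hat v-\Pi_{[-2,2]}[x_t^{\mathsf T}\hat v]}{\max(G_{tt},m^{-2})}\,Fx_t$.
2. Predict $\hat y=x_t^{\mathsf T}(\hat v+\hat s)$.
3. Set $\hat v\leftarrow\hat v-(1+\epsilon)\ell_t'(\hat y)Fx_t$ and $\hat s\leftarrow\Pi_{2S}[\hat s+\epsilon\sigma_tx_t]$.

On the range of $F$, let $\|v\|_*^2=v^{\mathsf T}F^+v$, where $F^+$ is the pseudoinverse. We claim that $\|\hat v\|_*\le2m$, and that step 1 is the projection in this norm onto the slab $\{|x_t^{\mathsf T}v|\le2\}$. Argue by induction. If $G_{tt}\ge m^{-2}$, step 1 is the projection formula. Otherwise $|x_t^{\mathsf T}\hat v|\le2m\sqrt{G_{tt}}\le2$, and step 1 does nothing. The projection does not increase $\|\hat v\|_*$, and step 3 adds at most 2. This proves the claim, and it follows that $|\hat y|\le4$.

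*One expert is good.* Let $\xi_t=x_t^{\mathsf T}(s_t-\hat s)$. Choose $\sigma_t=\operatorname{sign}\xi_t$ if $|\xi_t|>\epsilon$, and $\sigma_t=0$ otherwise. Each nonzero $\sigma_t$ reduces $\|s_t-\hat s\|^2$ by at least $\epsilon^2$. The motion of $s_t$ adds at most $16p$ per round. So the number of nonzero entries is at most $(4+16pm)/\epsilon^2\le20\epsilon^3m$, and this $\sigma$ is an expert. Since $|\xi_t|\le4$, we also have $\sum_t\xi_t^2=O(\epsilon^2m)$.

For this expert, put

$$\alpha=\ell_t'(\hat y),\qquad\beta=\ell_t'(x_t^{\mathsf T}u_t),\qquad\Delta=\hat y-x_t^{\mathsf T}u_t,\qquad r_t=\ell_t(\hat y)-f_t(u_t).$$

Convexity and smoothness give $\alpha\Delta\ge r_t$ and $(\alpha-\beta)\Delta\ge(\alpha-\beta)^2$. Step 1 does not increase $\|\hat v-v_t\|_*^2$, because the slab contains $v_t$. With $\gamma=(1+\epsilon)\alpha-\beta$, the gradient steps of $\hat v$ and $v_t$ change this quantity by

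$$-2\gamma(\Delta+\xi_t)+\gamma^2G_{tt}\le-2\epsilon r_t-2(\alpha-\beta)^2+2|\gamma\xi_t|+\gamma^2\le-2\epsilon r_t+2(|\xi_t|+\epsilon)^2.$$

The last step uses $|\gamma|\le|\alpha-\beta|+\epsilon$ and maximizes over $|\alpha-\beta|$. Initially $\|v_1\|_*^2\le1/p\le\epsilon^2m$. Summing gives $\sum_tr_t=O(\epsilon m)$.

The logarithm of the number of experts is $O(\epsilon^3m\ln(1/\epsilon))=O(\epsilon^2m)$. By Fact 2, their weighted average also has excess loss $O(\epsilon m)$ in the block.

*Removing knowledge of $F$.* Each $\hat v$ is a combination of the vectors $Fx_r$. The averaged prediction is therefore a function $\pi_t(G)$ of the array $(G_{rs})_{r,s\le t}$, and the learner knows this function. The same formulas define $\pi_t$ on all of $[-1,1]^{t\times t}$. They involve only sums, products, Lipschitz functions, exponential weights, and division by numbers at least $m^{-2}$. The number of these operations depends only on $\epsilon$. Hence the magnitude and Lipschitz constant of $\pi_t$ are bounded in terms of $\epsilon$ alone.

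A multivariate Bernstein polynomial thus approximates $\pi_t$ within $\epsilon$, with degree and coefficients bounded in terms of $\epsilon$. Substituting $G_{rs}=x_r^{\mathsf T}Fx_s$ turns it into $\phi_t^{\mathsf T}\omega(F)$, where $\omega(F)$ lists monomials in the entries of $F$. The dimension, the norm of $\phi_t$, and the cost of computing it are at most $n^{D'(\epsilon)}$ for some $D'(\epsilon)$.

The vector $\omega(F)$ has entries in $[-1,1]$ and is the same for all blocks of the window. Apply Fact 1 on this cube, with a window length $W=n^{D''(\epsilon)}$, rounded to a multiple of $m$, large enough that the regret is at most $\epsilon W$. Each calm window then has excess loss $O(\epsilon W)$. At most $1+mV$ windows are not calm, and comparison with $\omega=0$ bounds the excess in each by $2W$. ∎

### A.7. Proof of Lemma 4

The iterate stays in the range of $P$. There, step $j$ multiplies it by $I-(Px_j)(Px_j)^{\mathsf T}$. This matrix equals $I-\gamma qq^{\mathsf T}$, evaluated at $\varphi=2\pi j/M$, where

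$$q(\varphi)=(\sin\vartheta\cos\varphi,\ \sin\vartheta\sin\varphi,\ \cos\vartheta).$$

Here $(\vartheta,\gamma)=(\frac\pi3,1)$ if $s=1$, and $(\vartheta,\gamma)=(\frac\pi2,\frac34)$ if $s=0$. With $\psi=\varphi\cos\vartheta$, define

$$v(\varphi)=\cos\psi\,(-\sin\varphi,\cos\varphi,0)+\sin\psi\,(\cos\vartheta\cos\varphi,\cos\vartheta\sin\varphi,-\sin\vartheta).$$

Direct calculation gives $v\perp q$, $v'=-\sin\vartheta\cos\psi\;q$, and $\|v''\|\le1$. Moreover $v(0)=e_2$ and $v(2\pi)=(-1)^se_2$.

Let $h=2\pi/M$ and $z_j=v(jh)-\frac h\gamma v'(jh)$. Step $j$ maps $z_j$ to $z_j+hv'(jh)$, which is within $h^2/2+h^2/\gamma\le2h^2$ of $z_{j+1}$. All steps are nonexpansive. The total error, including the corrections at the two endpoints, is at most $\frac83h+2Mh^2\le100/M$. ∎

### A.8. Proof of Theorem 3

Take $m$ samples $(A_l,b_l)$ with $|A_l|\le k$. Let $n=N+2$, $\iota=\nu=1/(1000\rho)$, and $M=\lceil100k/\iota\rceil$. Put $Y_0=\frac12$ and $Y_l=b_lY_{l-1}$. The stream begins with the example $(e_2,Y_0)$. It continues with the following block for each sample.

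1. For each $i\in A_l$, present the loop of Lemma 4 on coordinates $(1,2,i+2)$.
2. Present $(e_1,0)$, and $(e_{i+2},0)$ for each $i\in A_l$.
3. Present $(e_2,Y_l)$.

The stream is computed from the samples alone, and each block has $O(\rho k^2)$ rounds. If rational inputs are required, truncate the features toward zero to multiples of $M^{-2}$. This changes each step by $O(M^{-2})$, keeps it nonexpansive, and affects only the constant 100.

We feed the stream to the learner and answer "planted" if $L(w)<m/32$.

*Null case.* The label in step 3 is uniform on $\{\pm\frac12\}$ given the past. The learner therefore loses at least $\frac18$ on it with conditional probability at least $\frac12$. By Azuma's inequality, $L(w)\ge m/32$ with probability at least $1-e^{-m/8}$.

*Planted case.* Consider the run from $0$ with $P=\operatorname{diag}(1,1,s_1,\dots,s_N)$. We claim that it enters block $l$ at $Y_{l-1}e_2$. Let $\chi=\prod_{i\in A_l}(-1)^{s_i}$.

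The updates in steps 1 and 2 are linear and nonexpansive on the range of $P$. By Lemma 4, step 1 ends within $\iota/2$ of $\chi Y_{l-1}e_2$. Step 2 leaves the second coordinate unchanged and makes all others exactly zero. The iterate is then $\zeta Y_{l-1}e_2$, with $|\zeta|\le1$ and $|\zeta-\chi|\le\iota$. Step 3 moves it exactly to $Y_le_2$. This proves the claim, and shows that $\|u_t\|\le\frac12$ always.

In a round with label zero, $\|u_t\|^2-\|u_{t+1}\|^2\ge2f_t(u_t)$. Steps 1 and 2 therefore cost at most $(1-\zeta^2)/8\le\iota/4$. Step 3 costs at most $\iota^2/8$ if $b_l=\chi$, and at most $\frac12$ otherwise. Hence

$$\rho\,\mathbb EL(u)\le\frac\rho8+\frac{\rho m(\iota+\nu)}2=\frac\rho8+\frac m{1000}.$$

For (a), take $k=\lfloor c'/\sqrt{\rho\epsilon}\rfloor$, with the absolute constant $c'$ small enough that $\epsilon T\le1+m/1000$. Let $m=\lceil N^{c_\nu k}\rceil$ and $c=c_\nu c'/(4\sqrt\rho)$. Then $c/\sqrt\epsilon\le c_\nu k/2$, so $n^{c/\sqrt\epsilon}=o(m)$ as $N\to\infty$.

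For (b), take $k=N$, so that $T=O(\rho N^2m)$. Let $m$ be a polynomial in $N$ large enough that $\mathrm{poly}(n)T^{1-\alpha}=o(m)$.

In either case, the supposed guarantee gives $\mathbb EL(w)\le m/400$ for large $N$. By Markov's inequality, we answer "planted" with probability at least $0.92$. The test runs in polynomial time, contradicting the assumption. ∎

Since this run stays in the interior of $S$, continuity allows its zero learning rates to be replaced by sufficiently small positive ones. The theorem therefore also holds for finite proximal regularizers.

### A.9. Proof of Theorem 4

Index the coordinates by $0$ and $(i,\pm)$ for $1\le i\le N$. Draw $s\in\{\pm1\}^N$ uniformly. Let $P$ have diagonal entries $1$ at $0$ and $(3\pm s_i)/4$ at $(i,\pm)$. Let $o$ and $q$ vanish at $0$ and have entries $1/\sqrt{2N}$ and $\pm s_i/\sqrt{2N}$, respectively, at $(i,\pm)$. The vectors $e_0,o,q$ are orthonormal, and

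$$Pe_0=e_0,\qquad Po=(3o+q)/4,\qquad Pq=(o+3q)/4. \tag{8}$$

Put $K=\lceil2^{20}\rho\rceil$. We use $m=\lfloor T/(4K+1)\rfloor$ blocks, followed by zero losses. Each block draws a fresh uniform sign $b$ and starts with $\|u_t\|\le1/K$. Its losses have the form $\frac12\operatorname{dist}(w,C_t)^2$ for a closed convex set $C_t$ that meets $S$, so they are smooth and nonnegative. The sets are defined from the run in four phases.

1. For $K$ rounds, let $C_t=\{w:o^{\mathsf T}w=o^{\mathsf T}u_t+1/K\}$. The run moves by $Po$ in total, and $\|Po\|<0.8$.

2. Let $a=q-be_0/16$. For $K$ rounds, let $C_t=\{w\in S:a^{\mathsf T}w\le c_t\}$, where $c_t=a^{\mathsf T}u_t-\|a\|^2/(8K)$. Inductively $\|u_t\|<0.93$, so the projection of $u_t$ onto $C_t$ is $u_t-a/(8K)$. The run moves by $-Pa/8$ in total, and its coordinate $0$ changes by $b/128$. By (8),
$$c_t\ge\tfrac14-\tfrac18\big(\tfrac34+\tfrac1{256}\big)-\tfrac2K>\tfrac18.$$

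3. For one round, let $C_t=\{w:e_0^{\mathsf T}w=e_0^{\mathsf T}u_t\}$. The run does not move.

4. For $2K$ rounds, let $C_t$ be the ball about $0$ of radius $\max(0,\|u_t\|-1/K)$. Since $\frac12I\preceq P\preceq I$, the norm of the run never increases. It falls by at least $1/(2K)$ per round while it exceeds $1/K$. The block therefore ends with $\|u_t\|\le1/K$.

The run stays in $S$ and loses at most $2/K$ per block. Thus $\rho L(u)\le2^{-19}m$.

Now consider a decoy game in which all queries about phase 2 losses are answered using $\frac12\operatorname{dist}(w,S)^2$. By (8), the coordinates of the run in the basis $e_0,o,q$ do not depend on $s$. The decoy transcript is therefore independent of $s$. Also, each sign $b$ is independent of the transcript before its phase 3 round.

Let $Y$ count the phase 3 rounds in which the learner loses at least $\frac12(1/128)^2=2^{-15}$. In the decoy game, $\mathbb EY\ge m/2$.

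If a query $w$ satisfies $q^{\mathsf T}\Pi_S[w]\le1/16$, then $a^{\mathsf T}\Pi_S[w]\le1/8<c_t$. In that case $\Pi_S[w]$ is also the projection of $w$ onto $C_t$, and the real and decoy answers agree. By Hoeffding's inequality, each query of the decoy game violates this condition with probability at most $e^{-N/512}$. The two games thus have the same transcript with probability at least $3/4$.

Since $0\le Y\le m$, the real game has $\mathbb EY\ge m/4$. Therefore

$$\mathbb E\,[L(w)-\rho L(u)]\ge(2^{-17}-2^{-19})\,m\ge cT/\rho$$

for a small absolute constant $c$ and all $T\ge\rho/c$. Some fixed choice of $s$ and of the signs does at least as well as this average. ∎
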